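# How Similar Is Similar Enough? The Exact Bias–Conditioning Frontier under Hessian Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Local updates improve the conditioning of federated optimization at the cost of a biased fixed point. Wang (2026) found the exact trade-off for shared spectral filters on arbitrary quadratic clients and noted that Hessian similarity might improve it. We determine how large this improvement can be. For curvatures in $[\mu,L]$ and Hessian dissimilarity $\delta$, we give the exact minimax bias at every surrogate condition number $\chi\ge2$. Two equally weighted clients in the plane supply the lower bound, and a rational filter of degree at most three attains it in every dimension. When $L\ge2\mu\chi$, the bias per unit heterogeneity has order $\min\{1/(\mu\sqrt\chi),\,\delta/(\mu^2\chi)\}$, so similarity changes the order only below $\delta\approx\mu\sqrt\chi$. Local gradient descent and proximal updates, both optimal without similarity, then lose asymptotic factors of two and four. For $\chi<2$ our formula is accurate within a factor $\sqrt3$, and we prove that it is not always exact. Beyond quadratics, we find the order of the frontier over all stateless rules for clients with similar, Lipschitz Hessians.

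## 1 Introduction

Similar client curvature is a leading explanation for the success of local updates. In FedAvg and FedProx, clients improve a common model on their own objectives before the server averages the results (McMahan et al., 2017; Li et al., 2020). If the objectives are quadratics with the same Hessian, the fixed point is the global minimizer, however much the client gradients disagree. It is natural to ask how much of this accuracy survives when the Hessians are only close.

The exact answer is known when the Hessians are unrelated. Let client $i$ have weight $p_i$, quadratic objective $f_i$, and Hessian $H_i$ with spectrum in $[\mu,L]$. A continuous positive filter $q$ defines a direction and a surrogate condition number,

$$D_q(x)=\sum_ip_i\,q(H_i)\nabla f_i(x),\qquad \chi(q)=\frac{\max_{h\in[\mu,L]}hq(h)}{\min_{h\in[\mu,L]}hq(h)}.\tag{1}$$

The bias is the distance from the zero of $D_q$ to the global minimizer. Wang (2026) proves that the least worst-case bias per unit gradient heterogeneity, among filters with $\chi(q)\le\chi$, is

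$$\mathfrak b(\chi)=\frac{L-\mu\chi}{2\mu L\sqrt\chi}.$$

Local gradient descent and proximal updates attain this value. The hard instance pairs a client of curvature $\mu$ with one of curvature $L$, and that paper leaves open what happens when similarity excludes such pairs.

Our main result is the exact frontier at every level of similarity. Assume $\sum_ip_i(H_i-\overline H)^2\preceq\delta^2I$, where $\overline H=\sum_ip_iH_i$. For $2\le\chi<L/\mu$, the least worst-case bias is

$$\boxed{\ \mathfrak b(\chi,\delta)=\max_{0<\theta\le1/2}\ \frac{\sqrt{\theta(1-\theta)}}{1+(\chi-1)\theta}\left(\frac1\mu-\frac\chi{h_\theta}\right),\qquad h_\theta=\min\left\{L,\ \mu+\frac{\delta}{\sqrt{\theta(1-\theta)}}\right\}.\ }\tag{2}$$

The relevant scale for $\delta$ is $\mu\sqrt\chi$, which can be far smaller than $L$. For example, when $1\ll\chi\ll L/\mu$, halving the unrestricted bias requires $\delta$ to be at most about $\frac43\mu\sqrt\chi$.

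**Contributions.** Three results describe what similarity can and cannot improve. First, we reduce the matrix problem to a plane, using a two-client lower bound and a commutator certificate (Section 3). Second, we prove (2) and construct an optimal filter (Section 4). Two conclusions of the unrestricted theory then fail: the standard local methods are no longer optimal, and under a uniform similarity bound, noncommuting clients are harder than scalar ones by a factor of order $\chi$ or more. Third, we determine the frontier up to absolute constants for nonquadratic clients and arbitrary stateless rules (Section 5).

### 1.1 Related work

Our model and comparison criteria come from earlier work. Charles and Konečný (2021) show that local updates on quadratics minimize a surrogate objective. Wang (2026) poses the minimax problem over filters and solves it by replacing the Hessians with a scalar distribution of curvatures. That replacement does not preserve similarity, because even identical Hessians can produce a widely spread distribution. Our upper bound therefore needs a different argument.

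Existing analyses under similarity concern particular algorithms. Patel et al. (2024) bound the fixed-point error of local gradient descent on quadratics through first- and second-order heterogeneity. Patel et al. (2025, 2026) prove upper and lower convergence bounds for Local SGD; two-client planar quadratics also appear in the lower bounds of this line of work. Mangold et al. (2025) identify the first-order bias of FedAvg as a product of Hessian and gradient disagreement. Their coefficient agrees with the constant for local gradient descent in Corollary 8. These results do not minimize over local rules. DANE and SCAFFOLD exploit similarity through drift correction and are not of the form (1) (Shamir et al., 2014; Karimireddy et al., 2020; Tovmasyan et al., 2026).

Our certificate builds on a classical technique. Factoring a divided difference to bound a commutator is standard in the theory of operator Lipschitz functions (Aleksandrov and Peller, 2016). To obtain an exact constant, we choose the filter and the factorization together, and test the commutator in a basis determined by the surrogate Hessian.

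## 2 Client objectives, similarity, and comparison criteria

We keep the quadratic model of Wang (2026) and add one constraint on the Hessians.

### 2.1 Objective class and similarity

A population consists of finitely many weighted quadratic clients. Fix $0<\mu<L$ and write $\kappa=L/\mu$. The weights $p_i>0$ sum to one, and

$$f_i(x)=\tfrac12x^\top H_ix-b_i^\top x,\qquad \mu I\preceq H_i\preceq LI.$$

Let $x_*$ minimize $F=\sum_ip_if_i$. Set $g_i=\nabla f_i(x_*)$ and $\zeta_*^2=\sum_ip_i\|g_i\|^2$, and note that $\sum_ip_ig_i=0$. We use the Euclidean norm and the associated operator norm.

Two versions of similarity are common. For $\delta>0$, a population is *$\delta$-similar* if

$$\sum_ip_i(H_i-\overline H)^2\preceq\delta^2I.\tag{3}$$

This is the second-order heterogeneity condition of Patel et al. (2026), specialized to quadratics. The population is *uniformly $\delta$-similar* if $\|H_i-\overline H\|\le\delta$ for all $i$, which implies (3). Our main theorem proves its upper bound under (3) and its lower bound under uniform similarity, so it holds for both versions.

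### 2.2 Spectral updates and the minimax problem

The bias of a filter solves a linear system. Put $r(h)=hq(h)$ and $A_q=\sum_ip_ir(H_i)$. Since $\nabla f_i(x)=H_i(x-x_*)+g_i$, the zero $x_q$ of $D_q$ satisfies

$$A_q(x_q-x_*)=-\sum_ip_i\,q(H_i)g_i.\tag{4}$$

**Definition 1 (Worst-case bias under similarity).** Let $\mathcal B_\delta(q)$ be the supremum of $\|x_q-x_*\|$ over all $\delta$-similar populations with $\zeta_*\le1$, of any size and dimension. Define

$$\mathcal M(\chi,\delta)=\inf\{\mathcal B_\delta(q):\ q>0\text{ continuous},\ \chi(q)\le\chi\}.$$

Similarity does not change the conditioning criterion. A single client in dimension two has $\operatorname{cond}(A_q)=\chi(q)$ for suitable eigenvalues, and one client always satisfies (3). We consider $1<\chi<\kappa$, since a constant filter has zero bias at $\chi=\kappa$.

Scaling removes one parameter. Dividing all objectives by $\mu$ divides $L$, $\delta$, and $\zeta_*$ by $\mu$ and preserves the minimizers. Section 3, Section 4.1, and all proofs therefore take $\mu=1$. We write $\sigma=\sqrt{\theta(1-\theta)}$ and use the fact that $\theta\le2\sigma^2$ for $\theta\le1/2$.

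## 3 Reducing worst-case bias to a plane

Both sides of the minimax problem can be expressed through one angle in a plane. For the lower bound, the plane is the parameter space of two clients. For the upper bound, it is spanned by the fixed-point error and the tuple of client gradients.

### 3.1 A lower bound from two equally weighted clients

A small rotation couples a flat direction to a steep one while changing the Hessian very little. For $h\in(1,L]$ and $\theta\in(0,1/2]$, give weight $1/2$ to each of the clients

$$f_\pm(x)=\tfrac12x^\top H_\pm x\pm x_2,\qquad H_\pm=I+(h-1)\begin{pmatrix}\theta&\pm\sigma\\ \pm\sigma&1-\theta\end{pmatrix}.\tag{5}$$

**Lemma 2 (Planar instance).** The population (5) has $x_*=0$ and $\zeta_*=1$. It is uniformly $\delta$-similar if $\sigma(h-1)\le\delta$. With $t=r(h)/r(1)$, the first coordinate of $x_q$ is

$$\frac{\sigma\,(q(1)-q(h))}{(1-\theta)r(1)+\theta r(h)}=\frac{\sigma\,(1-t/h)}{1+(t-1)\theta}.\tag{6}$$

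This expression is strictly decreasing in $t>0$. Consequently, $\mathcal M(\chi,\delta)\ge\mathfrak b(\chi,\delta)$.

*Proof.* The gradients at zero are $\pm(0,1)^\top$, and $\|H_\pm-\overline H\|=\sigma(h-1)$. The displayed matrix in (5) is a rank-one orthogonal projection $\Pi_\pm$. Hence $q(H_\pm)=q(1)I+(q(h)-q(1))\Pi_\pm$, and likewise for $r$. The right side of (4) is therefore $\sigma(q(1)-q(h))(1,0)^\top$, while $A_q$ is diagonal with first entry $(1-\theta)r(1)+\theta r(h)$. This gives (6).

The derivative of (6) in $t$ has the sign of $-(1-\theta)/h-\theta<0$. Every admissible filter has $t\le\chi$, so taking $h=h_\theta$ and maximizing over $\theta$ proves the last claim. $\square$

The two clients have the same spectrum. Letting each client select an admissible filter from its own eigenvalues would therefore not avoid the bound.

### 3.2 A commutator certificate

Similarity says that the Hessians almost commute with averaging. Equip tuples $(y_i)_i$ with the inner product $\langle y,y'\rangle=\sum_ip_iy_i^\top y_i'$. Let $H$ be the self-adjoint operator $(y_i)\mapsto(H_iy_i)$, and let $P$ be the orthogonal projection onto constant tuples. For the constant tuple with value $y$, we have $(I-P)Hy=((H_i-\overline H)y)_i$. The commutator $[H,P]=HP-PH$ consists of the block $(I-P)HP$ and its negative adjoint, so (3) gives

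$$\|[H,P]\|=\|(I-P)HP\|\le\delta.\tag{7}$$

The bias depends on two orthonormal tuples. Suppose $x_q\ne x_*$, so that $\zeta_*>0$. Let $v$ be the constant tuple with value $(x_q-x_*)/\|x_q-x_*\|$, and let $w=(g_i/\zeta_*)_i$. Both have unit norm, $Pv=v$, and $Pw=0$. Taking the inner product of (4) with the value of $v$ yields

$$\|x_q-x_*\|=\zeta_*\,\frac{|\langle w,q(H)v\rangle|}{\langle v,r(H)v\rangle}.\tag{8}$$

Divided differences transfer (7) to functions of $H$. A *factorization* of a function $\phi$ is a pair of maps $\alpha,\beta:[1,L]\to\mathbb R^n$ such that, for all $h,k\in[1,L]$,

$$\phi(h)-\phi(k)=(h-k)\,\alpha(h)^\top\beta(k),\qquad \|\alpha(h)\|\le1.\tag{9}$$

Its *weight* is the function $W(h)=\|\beta(h)\|^2$.

**Lemma 3 (Commutator bound).** Let $\phi$ have a factorization with weight $W$. For every unit vector $z\in\operatorname{span}\{v,w\}$,

$$|\langle w,\phi(H)v\rangle|\le\delta\,\langle z,W(H)z\rangle^{1/2}.$$

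*Proof.* Comparing entries in an orthonormal eigenbasis of $H$ shows that

$$[\phi(H),P]=\sum_j\alpha_j(H)\,[H,P]\,\beta_j(H).$$

The left side is skew-adjoint, so its bilinear form has the same absolute value on every orthonormal basis of a given plane. Complete $z$ to an orthonormal basis $z,z'$ of $\operatorname{span}\{v,w\}$. Then

$$|\langle w,\phi(H)v\rangle|=|\langle w,[\phi(H),P]v\rangle|=|\langle z',[\phi(H),P]z\rangle|\le\delta\sum_j\|\alpha_j(H)z'\|\,\|\beta_j(H)z\|.$$

Now apply Cauchy–Schwarz and $\sum_j\|\alpha_j(H)z'\|^2\le1$. $\square$

The freedom to choose $z$ is what makes the bound sharp. We take the direction of least surrogate curvature in the plane. If the weight is large in that direction, the denominator of (8) is large enough to compensate.

**Proposition 4 (Similarity certificate).** Let $\nu,\gamma\ge0$ and $C\ge1$. Suppose that

1. $1\le r\le\chi$, and $q+\nu\phi+\gamma r/(\chi-1)$ is constant on $[1,L]$;
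2. $\phi$ has a factorization with weight $W\le C^2(2r-1)$;
3. $\nu\delta+\gamma\sqrt{\theta(1-\theta)}\le B\,(1+(\chi-1)\theta)$ for all $\theta\in[0,1]$.

Then $\mathcal B_\delta(q)\le CB$.

*Proof.* Restrict the quadratic form of $r(H)$ to $\operatorname{span}\{v,w\}$. Let its eigenvalues be $1\le r_1\le r_2\le\chi$, with orthonormal eigenvectors $z,z'$. With $\theta=\langle v,z'\rangle^2$,

$$\langle v,r(H)v\rangle=r_1+\theta(r_2-r_1),\qquad|\langle w,r(H)v\rangle|=\sigma(r_2-r_1).$$

Lemma 3 and condition 2 give $|\langle w,\phi(H)v\rangle|\le C\delta\sqrt{2r_1-1}\le C\delta r_1$. Since $\langle w,v\rangle=0$, condition 1 implies

$$|\langle w,q(H)v\rangle|\le C\nu\delta r_1+\gamma\sigma\,\frac{r_2-r_1}{\chi-1}.$$

Set $\tau=(r_2/r_1-1)/(\chi-1)\in[0,1]$. The ratio in (8) is then at most

$$C\,\frac{\nu\delta+\tau\gamma\sigma}{1+\tau(\chi-1)\theta}.$$

Add $\tau$ times condition 3 at $\theta$ to $1-\tau$ times condition 3 at $0$. The result says that this fraction is at most $B$. $\square$

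## 4 The exact frontier and the filter that attains it

The lower bound dictates the shape of an optimal filter. Let $h_*$ be the value of $h_\theta$ at a maximizer of (2). Equality in Lemma 2 requires $r(h_*)=\chi r(\mu)$. If $h_*<L$, the response $r$ must therefore reach its maximum inside the curvature interval. We construct a response of this kind that satisfies the certificate.

### 4.1 A rational response with an interior peak

One rational function provides both the peak and the factorization. For $h_*>1$ and $h\ge1$, define

$$\ell=h_*-1,\qquad N(h)=h(h-1)+\ell^2,\qquad u(h)=\frac{(2\ell+1)(h-1)}{N(h)},\qquad\phi_*(h)=(h-1)u(h).\tag{10}$$

**Lemma 5 (Peaked response).** We have $0\le u\le1$, $u(1)=0$, and

$$h_*^2-h\,(2h_*-1-\phi_*(h))=\ell^2(1-u(h)).\tag{11}$$

Moreover, $\phi_*$ has a factorization with weight $W\le1+2u$.

*Proof.* Expanding gives $1-u(h)=(h-h_*)^2/N(h)$, so $0\le u\le1$. Identity (11) follows from $h\phi_*+\ell^2u=Nu=(2h_*-1)(h-1)$.

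For the factorization, put $s=h-1$ and $t=k-1$. Then $N(h)=s^2+s+\ell^2$ and

$$\phi_*(h)-\phi_*(k)=(h-k)\,\frac{(2\ell+1)\,(st+\ell^2s+\ell^2t)}{N(h)N(k)}.$$

The last fraction is $\alpha(h)^\top\beta(k)$ for

$$\alpha(h)=\left(u(h),\ \frac{\ell(\ell-s)}{N(h)}\right),\qquad\beta(k)=\left(\frac{\ell^2+(\ell+1)t}{N(k)},\ u(k)\right).$$

Since $(\ell-s)^2/N(h)=1-u(h)$ and $\ell^2\le N(h)$, we obtain $\|\alpha\|^2\le u^2+1-u\le1$. Also $\beta_1(k)=1+t(\ell-t)/N(k)$, so

$$\beta_1(k)^2=1+\frac{2t\ell-2t^2+t^2(1-u(k))}{N(k)}\le1+\frac{2t\ell}{N(k)}\le1+u(k).$$

Thus $W\le1+u+u^2\le1+2u$. $\square$

### 4.2 The minimax frontier under similarity

The remaining filter parameters are multipliers for the one-variable problem (2).

**Theorem 6 (Exact frontier under similarity).** For every $\delta>0$ and $2\le\chi<\kappa$,

$$\mathcal M(\chi,\delta)=\mathfrak b(\chi,\delta).$$

The rational filter (13) below, of degree at most three, attains this value. For $1<\chi<\min\{2,\kappa\}$,

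$$\mathfrak b(\chi,\delta)\le\mathcal M(\chi,\delta)\le\sqrt3\,\mathfrak b(\chi,\delta),$$

and the first inequality is an equality if $h_*=L$.

*Proof.* Lemma 2 gives the lower bounds. For the upper bounds, we verify Proposition 4 with $B=\mathfrak b(\chi,\delta)$.

*Choosing the multipliers.* Use $\sigma\in(0,1/2]$ as the variable in (2). The objective is $n(\sigma)/c(\sigma)$, where

$$n(\sigma)=\sigma\left(1-\frac{\chi}{\min\{L,1+\delta/\sigma\}}\right),\qquad c(\sigma)=1+(\chi-1)\left(\tfrac12-\sqrt{\tfrac14-\sigma^2}\right).$$

The function $n$ is Lipschitz, tends to zero at $0$, and is positive near $0$. Hence $B>0$ and a maximizer $\sigma_*>0$ exists. The function $c$ is convex and increasing, with infinite slope at $1/2$, so $\sigma_*<1/2$. Define

$$\gamma=Bc'(\sigma_*)>0,\qquad\nu=\frac{1-\chi/h_*-\gamma}{h_*-1}.\tag{12}$$

Because $\sigma_*$ maximizes $n-Bc$, the number $\gamma$ lies between the one-sided derivatives of $n$ at $\sigma_*$. Write $h=1+\delta/\sigma$. Then $n'=1-\chi/L$ where $h>L$, and $n'=1-\chi/h-\chi(h-1)/h^2$ where $h<L$. There are three cases:

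- If $1+\delta/\sigma_*>L$, then $h_*=L$ and $\nu=0$.
- If $1+\delta/\sigma_*=L$, then $h_*=L$ and $0\le\nu\le\chi/L^2$.
- If $1+\delta/\sigma_*<L$, then $h_*=1+\delta/\sigma_*$ and $\nu=\chi/h_*^2$.

In each case $\nu\delta=\nu\sigma_*(h_*-1)$, so $\nu\delta+\gamma\sigma_*=n(\sigma_*)=Bc(\sigma_*)$. The line $\nu\delta+\gamma\sigma$ is therefore tangent to the convex function $Bc$ and lies below it. This proves condition 3 for $\theta\le1/2$. Replacing $\theta$ by $1-\theta$ keeps its left side and increases its right side, which covers the remaining values.

*Constructing the filter.* Take $\phi(h)=h-1$ if $h_*=L$, and $\phi=\phi_*$ if $h_*<L$. Set

$$q_*(h)=\frac{\chi-1+\gamma-(\chi-1)\,\nu\,\phi(h)}{\chi-1+\gamma h}.\tag{13}$$

Clearing the denominator shows that $q_*+\nu\phi+\gamma r/(\chi-1)$ is constant, where $r=hq_*$. Direct substitution also gives

$$\chi-r(h)=\frac{(\chi-1)\,G(h)}{\chi-1+\gamma h},\qquad G(h)=\chi-h\,(1-\gamma-\nu\phi(h)).\tag{14}$$

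The denominator in (14) is at least $G(1)=\chi-1+\gamma$.

*The case $h_*=L$.* By (12), $G(h)=(L-h)(\chi/L-\nu h)$. Both factors are nonnegative and nonincreasing on $[1,L]$. Thus $0\le G\le G(1)$, and (14) gives $1\le r\le\chi$. The factorization $\alpha=\beta=1$ satisfies condition 2 with $C=1$.

*The case $h_*<L$.* Now $\chi=\nu h_*^2$ and $1-\gamma=\nu(2h_*-1)$. Identity (11) gives $G=\nu\ell^2(1-u)=G(1)(1-u)$, and hence

$$1+(\chi-1)\,u(h)\le r(h)\le\chi.$$

If $\chi\ge2$, Lemma 5 gives $W\le1+2u\le2r-1$, so condition 2 holds with $C=1$. For any $\chi>1$, it gives $W\le3\le3(2r-1)$, so condition 2 holds with $C=\sqrt3$.

In both cases $1\le r\le\chi$, so $q_*$ is positive and $\chi(q_*)\le\chi$. Proposition 4 completes the proof. $\square$

The optimal filter is a proximal update with one extra factor. Its denominator is a proximal solve with penalty $(\chi-1)/\gamma$, and $\nu=0$ recovers the optimal filter of Wang (2026). When $h_*<L$, the numerator requires one more linear solve, with the positive definite matrix $H_i(H_i-I)+\ell^2I$. Each client still receives one vector, returns one vector, and stores no state.

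### 4.3 When similarity helps, and which methods benefit

Formula (2) locates the threshold at which similarity begins to matter.

**Corollary 7 (Similarity threshold).**

(a) $\mathfrak b(\chi,\delta)=\mathfrak b(\chi)$ if and only if $\delta\ge(L-\mu)\sqrt\chi/(\chi+1)$.

(b) If $L\ge2\mu\chi$, then $\frac18m\le\mathfrak b(\chi,\delta)\le m$, where $m=\min\{1/(\mu\sqrt\chi),\ \delta/(\mu^2\chi)\}$.

(c) If $\chi\to\infty$, $\kappa/\chi\to\infty$, and $\delta=s\mu\sqrt\chi$ for a fixed $s>0$, then

$$\frac{\mathfrak b(\chi,\delta)}{\mathfrak b(\chi)}\longrightarrow\frac{s}{1+\sqrt{1+s^2}}.$$

The standard local methods cannot place a peak inside the interval. Local gradient descent with $K$ steps of size $\eta\le1/L$ has the filter $q_{\rm GD}(h)=(1-(1-\eta h)^K)/h$. A proximal update with penalty $\lambda>0$ has the filter $q_{\rm prox}(h)=1/(h+\lambda)$. Both responses $r$ are strictly increasing.

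**Corollary 8 (Loss of the standard methods).**

(a) If $\chi\ge2$ and $L-\mu>8\max\{\mu\chi,\delta\sqrt\chi\}$, then no filter with a strictly increasing response attains $\mathcal M(\chi,\delta)$.

(b) Let $\chi\to\infty$, $\kappa/\chi\to\infty$, and $\delta/(\mu\sqrt\chi)\to0$. For any parameters with $\chi(q_{\rm GD})=\chi(q_{\rm prox})=\chi$,

$$\mathcal M(\chi,\delta)\sim\frac{\delta}{4\mu^2\chi},\qquad\mathcal B_\delta(q_{\rm GD})\sim\frac{\delta}{2\mu^2\chi},\qquad\mathcal B_\delta(q_{\rm prox})\sim\frac{\delta}{\mu^2\chi}.$$

Appendix A proves both corollaries.

Under uniform similarity, scalar clients no longer represent the worst case. The next result shows that the rotation in (5) is essential.

**Proposition 9 (Commuting clients are easier).** Let $\delta\le\mu\chi/4$ and $q(h)=\min\{1,\mu\chi/h\}$, so that $\chi(q)=\chi$. Every uniformly $\delta$-similar population with commuting Hessians satisfies

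$$\|x_q-x_*\|\le\frac{2\delta\,\zeta_*}{\mu^2\chi^2}.$$

*Proof.* Diagonalize the Hessians simultaneously and consider one coordinate, with curvatures $h_i$, mean curvature $\bar h$, and scalar gradients $g_i$. If every $h_i\le\chi$, the filter is constant on these curvatures and this coordinate has no bias. Otherwise every $h_i\ge\chi-2\delta\ge\chi/2$, so $\sum_ip_ir(h_i)\ge\chi/2$. Since $q$ is $(1/\chi)$-Lipschitz,

$$\Big|\sum_ip_iq(h_i)g_i\Big|=\Big|\sum_ip_i\,(q(h_i)-q(\bar h))\,g_i\Big|\le\frac\delta\chi\Big(\sum_ip_ig_i^2\Big)^{1/2}.$$

Substitute into (4) and sum the squares over coordinates. $\square$

The resulting gap is unbounded. For $\chi\ge16$, $L\ge2\mu\chi$, and $\delta\le\mu\sqrt\chi$, Corollary 7(b) shows that the frontier for uniformly similar clients is at least $\chi/16$ times the frontier for those that also commute.

## 5 The frontier beyond quadratics

For nonquadratic objectives, clients meet different curvatures because they move to different points. This creates bias even if their Hessians agree everywhere. We quantify both sources of bias and allow local rules that are not spectral filters.

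The function class adds a bound on how quickly curvature changes. Assume each $f_i$ is twice continuously differentiable, with $\mu I\preceq\nabla^2f_i\preceq LI$ and a $\rho$-Lipschitz Hessian. Assume that (3) holds for the Hessians at every point, and that $\zeta_*\le\zeta$. Here $\delta,\rho\ge0$.

A *stateless rule with condition number $\chi$* assigns to each objective $f$ a continuously differentiable map $D_f$. This map must vanish at the minimizer of $f$ and have a symmetric Jacobian with eigenvalues in $[1,\chi]$. The bias of the rule is the distance from $x_*$ to the unique zero of $\sum_ip_iD_{f_i}$. On quadratics, every normalized filter with $\chi(q)\le\chi$ gives such a rule.

**Theorem 10 (Nonquadratic frontier).** Let $L\ge4\mu\chi$ and

$$E=\min\left\{\frac{\zeta}{\mu\sqrt\chi},\ \frac{\delta\zeta}{\mu^2\chi}+\frac{\rho\zeta^2}{\mu^3\chi^2}\right\}.$$

Every stateless rule with condition number $\chi$ has bias at least $E/72$ on some population of two scalar clients. The proximal rule with penalty $\lambda=\mu(\chi-1)$ has condition number $\chi$ and bias at most $E$.

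The upper bound by the first term of $E$ is contained in the nonlinear proximal theorem of Wang (2026). The Taylor step below follows the use of third-order smoothness by Yuan and Ma (2020). Objectives with different curvature on the two sides of the optimum appear in the Local SGD lower bounds of Woodworth et al. (2020) and Glasgow et al. (2022).

*Proof.* For the upper bound, let $y_f(x)$ minimize $f(y)+\frac\lambda2\|y-x\|^2$, and set $D_f(x)=\chi(x-y_f(x))$. Its Jacobian is $\chi\nabla^2f\,(\nabla^2f+\lambda I)^{-1}$, evaluated at $y_f(x)$, and has eigenvalues in $[1,\chi]$.

At the aggregate zero $x$, put $e=x-x_*$, $w_i=y_{f_i}(x)-x$, and $S^2=\sum_ip_i\|w_i\|^2$. Then $\sum_ip_iw_i=0$ and $\nabla f_i(x+w_i)=-\lambda w_i$. Strong convexity gives

$$\|e\|^2+S^2\le\sum_ip_i\,(-\lambda w_i-g_i)^\top(e+w_i)\le-\lambda S^2+\zeta S.$$

Hence $S\le\zeta/\chi$ and $\|e\|\le\zeta/(2\sqrt\chi)$. Expanding $\sum_ip_i\nabla f_i(x+w_i)=0$ around $x$ yields

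$$\|e\|\le\|\nabla F(x)\|\le\Big\|\sum_ip_i\,(\nabla^2f_i(x)-\nabla^2F(x))\,w_i\Big\|+\frac\rho2S^2\le\delta S+\frac\rho2S^2.$$

Together these bounds give $\|e\|\le E$.

For the lower bound, choose $\theta\le1/2$ with $0<\sigma\le1/(2\sqrt\chi)$, so that $1+(\chi-1)\theta\le2$. Take two scalar clients with weights $1-\theta$ and $\theta$ whose gradients at zero are $g_1=\zeta\sigma/(1-\theta)$ and $g_2=-\zeta\sigma/\theta$. Then $x_*=0$ and $\zeta_*=\zeta$. Suppose that their minimizers satisfy

$$c_1=-g_1,\qquad0<c_2\le|g_2|/(2\chi).\tag{15}$$

The aggregate zero $x$ of any rule lies in $[c_1,c_2]$. There the slope bounds give

$$0\ge(1-\theta)(x-c_1)-\theta\chi(c_2-x)\ge(1+(\chi-1)\theta)\,x+\zeta\sigma/2.$$

Thus $|x|\ge\zeta\sigma/4$. Two constructions satisfy (15).

If $\delta>0$, use quadratics with curvatures $1$ and $2\chi$, and take $\sigma=\min\{1/(2\sqrt\chi),\delta/(2\chi)\}$. Condition (3) holds because $\sigma(2\chi-1)\le\delta$. The bias is at least $\frac18\min\{\zeta/\sqrt\chi,\delta\zeta/\chi\}$.

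If $\rho>0$, use $f_i(x)=f(x)+g_ix$, where $f'(0)=0$ and $f''(x)=\min\{1+\rho\max\{x,0\},4\chi\}$. The Hessians agree everywhere, and $c_1=-g_1$. Take $\sigma=\min\{1/(2\sqrt\chi),\rho\zeta/(16\chi^2)\}$. Since $|g_2|\ge\zeta/(2\sigma)$, the point $T=|g_2|/(2\chi)$ satisfies $\rho T\ge4\chi$. Concavity of $f''$ on $[0,T]$ then gives $f'(T)\ge Tf''(T)/2=|g_2|$, so $c_2\le T$. The bias is at least $\frac1{64}\min\{\zeta/\sqrt\chi,\rho\zeta^2/\chi^2\}$.

The two minima sum to at least $E$, so one of the constructions has bias at least $E/72$. $\square$

## 6 Scope and limitations

Some restriction on $\chi$ is necessary in Theorem 6. Near $\chi=1$, the response varies too little to offset the weight in Lemma 3, and four-dimensional populations impose an additional constraint. Appendix B proves the following statement.

**Proposition 11 (Failure near $\chi=1$).** Fix $0<\mu<L$. For every $\chi>1$ sufficiently close to one, $\mathcal M(\chi,\delta)>\mathfrak b(\chi,\delta)$ for all sufficiently small $\delta>0$.

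We do not determine the exact frontier throughout $1<\chi<2$, and we do not claim that two is the smallest valid threshold. Theorem 10 identifies only the order of the nonquadratic frontier, and its $\delta$ term uses condition (3) rather than uniform similarity. The optimal filter requires knowledge of $\mu$, $L$, and $\delta$. All lower bounds concern one fixed local rule with full participation. They do not cover drift correction or rules that change between rounds, and they do not count local computation.

**Conclusion.** For $\chi\ge2$, Hessian similarity lowers the bias–conditioning frontier exactly to (2). On ill-conditioned problems, the order improves only when the dissimilarity falls below $\mu\sqrt\chi$. Reaching the new frontier then requires a response that peaks at an intermediate curvature, which neither stable local gradient descent nor a proximal update provides.

### AI use statement

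An AI language model developed and wrote this paper. The results rest on the written proofs, which have not been machine-checked or independently reviewed. No numerical experiments were run.

## A Similarity thresholds and the standard local methods

This appendix evaluates (2) in the regimes of Section 4.3 and computes the limiting bias of the two standard filters. We use one preliminary bound. The definition of $h_\theta$ gives $\sigma\le\delta/(h_\theta-1)$, so

$$\mathfrak b(\chi,\delta)\le\delta\,\max_{h>1}\frac{1-\chi/h}{h-1}=\frac{\delta}{(\sqrt\chi+\sqrt{\chi-1})^2}.\tag{16}$$

The maximum occurs at $h=\chi+\sqrt{\chi^2-\chi}$.

*Proof of Corollary 7.* (a) The factor $\sigma/(1+(\chi-1)\theta)$ has maximum $1/(2\sqrt\chi)$, attained only at $\theta=1/(\chi+1)$. The other factor is at most $1-\chi/L$. Thus $\mathfrak b(\chi,\delta)\le\mathfrak b(\chi)$, with equality exactly when $h_\theta=L$ at this value of $\theta$.

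(b) The upper bound follows from (a) and (16). For the lower bound, take $\sigma=m/2$. Then $h_\theta\ge2\chi$ and $1+(\chi-1)\theta\le2$, so the objective in (2) is at least $\sigma/4$.

(c) Write $\sigma=t/\sqrt\chi$. For $\chi\ge2$, the objective is positive only if $t\le2s$. On this range, $\sqrt\chi$ times the objective converges uniformly to $t(1-t/s)/(1+t^2)$. With $t=\tan\omega$, the limit equals

$$\tfrac12\sin2\omega-\frac{1-\cos2\omega}{2s},$$

whose maximum is $(\sqrt{1+s^2}-1)/(2s)$. Finally, $\sqrt\chi\,\mathfrak b(\chi)\to1/2$. $\square$

*Proof of Corollary 8.* (a) If $h_*=L$, then $\mathfrak b(\chi,\delta)\le\sigma_*\le\delta/(L-1)$, contradicting Corollary 7(b). Hence $h_*<L$. An admissible filter with a strictly increasing response has $r(h_*)/r(1)<\chi$. By the strict monotonicity in Lemma 2, its bias exceeds $\mathfrak b(\chi,\delta)=\mathcal M(\chi,\delta)$.

(b) Inequality (16) gives $\mathfrak b(\chi,\delta)\le(1+o(1))\delta/(4\chi)$. Taking $\sigma=\delta/(2\chi)$ gives the matching lower bound, because $h_\theta\ge2\chi$ and $\chi\theta\to0$. Theorem 6 then gives the first limit.

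Both standard filters satisfy $\|[q(H),P]\|\le\delta|q'(1)|$. For the proximal filter, this follows from $[Q,P]=-Q[H,P]Q$ with $Q=(H+\lambda I)^{-1}$. For local gradient descent, write $q_{\rm GD}(H)=\eta\sum_{j<K}T^j$ with $T=I-\eta H$, and use $\|[T^j,P]\|\le j(1-\eta)^{j-1}\eta\delta$. Since $r\ge r(1)=q(1)$, identity (8) yields

$$\mathcal B_\delta(q)\le\delta\,|q'(1)|/q(1).\tag{17}$$

The planar instance nearly attains this bound. Put $s=\delta/\sqrt\chi\to0$, and apply Lemma 2 with $h=1+\sqrt s\,\chi$ and $\sigma=\sqrt{s/\chi}$. Then $\sigma(h-1)=\delta$, $h=o(\chi)$, and $\chi\theta\to0$. By the mean value theorem, some $\xi\in[1,h]$ satisfies

$$\mathcal B_\delta(q)\ge(1-o(1))\,\delta\,|q'(\xi)|/q(1).\tag{18}$$

It remains to evaluate $|q'(\xi)|/q(1)$ for $1\le\xi=o(\chi)$. For the proximal filter, $\chi(q)=\chi$ gives $\lambda=L(\chi-1)/(L-\chi)\sim\chi$. The ratio is therefore $(1+\lambda)/(\xi+\lambda)^2\sim1/\chi$.

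For local gradient descent, $1-e^{-K\eta}\le r(1)\le\min\{K\eta,1/\chi\}$. Hence $K\eta\to0$ and $r(1)\sim K\eta$. The inequality

$$\frac\chi L=\frac{r(L)}{L\,r(1)}\ge\frac{1-e^{-K\eta L}}{K\eta L}$$

forces $K\eta L\to\infty$. It follows that $K\to\infty$, $r(L)\to1$, and $K\eta\sim1/\chi$. Consequently

$$|q'(\xi)|=\eta^2\sum_{j<K}j(1-\eta\xi)^{j-1}\sim(K\eta)^2/2,$$

and the ratio is asymptotic to $1/(2\chi)$. Substitution into (17) and (18) proves the last two limits. $\square$

## B The planar formula fails near condition number one

We prove Proposition 11 by testing every filter against three small rotations. We first compute the bias to first order in $\delta$ and then expand in $\varepsilon$, where $\chi=1+\varepsilon^2$. Normalize each admissible filter so that $1\le r\le\chi$, and write $q[a,b]=(q(a)-q(b))/(a-b)$.

**Small rotations.** Fix curvatures $a_1,\dots,a_n,b_1,\dots,b_n\in[1,L]$ with $a_j\ne b_k$, and an orthogonal $n\times n$ matrix $X$. Define

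$$\Lambda=\operatorname{diag}(b,a),\qquad Y_{jk}=\frac{X_{jk}}{a_j-b_k},\qquad\Omega=\begin{pmatrix}0&-Y^\top\\Y&0\end{pmatrix},\qquad H_\pm=e^{\mp\tau\Omega}\Lambda e^{\pm\tau\Omega}.$$

The matrix $[\Lambda,\Omega]$ has off-diagonal blocks $X$ and $X^\top$. Thus $\frac12\|H_+-H_-\|=\tau+O(\tau^2)$, and two equally weighted clients with these Hessians are uniformly $\delta$-similar for some $\tau\sim\delta$.

Likewise, $\frac12(q(H_+)-q(H_-))=\tau[q(\Lambda),\Omega]+O(\tau^2)$, uniformly over normalized filters. Choose opposite unit gradients along a top singular vector of the left side, and use $A_q\preceq\chi I$ in (4). For any unit vector $y$ and $x=Xy$, we obtain, as $\delta\to0$,

$$\frac{\mathcal B_\delta(q)}\delta\ge-\frac1\chi\sum_{j,k}\omega_{jk}\,q[a_j,b_k]-o(1),\qquad\omega_{jk}=x_jX_{jk}y_k.\tag{19}$$

The coefficients $\omega_{jk}$ sum to one, but they may be negative.

**Expansion in $\varepsilon$.** Use the curvatures $1+\varepsilon t$ with $t\in\{0,\frac12,1,3\}$. Write $r(1+\varepsilon t)=1+\varepsilon^2c_t$ with $c_t\in[0,1]$, and put $V(t)=t^2-2t+c_t$. Uniformly in the values $c_t$,

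$$-q[1+\varepsilon t,\,1+\varepsilon t']=1-2\varepsilon-\varepsilon V[t,t']+O(\varepsilon^2).$$

If we label each curvature by its value of $t$, the main term in (19) becomes

$$1-2\varepsilon-\varepsilon J+O(\varepsilon^2),\qquad J=\sum_{j,k}\omega_{jk}V[a_j,b_k].$$

**Three tests.** Two choices with $n=1$ give $J_1=V[0,\frac12]$ and $J_2=V[\frac12,1]$. For the third, take $a=(0,3)$, $b=(\frac12,1)$, $y=(1,1)/\sqrt2$, and an orthogonal $X$ whose second row is $(9,-8)/\sqrt{145}$.

At least one of the three values is negative. Indeed, if $J_1,J_2\ge0$, then $0\le V(0)\le V(\frac12)\le V(1)\le0$, so $V$ vanishes at these three points. Since $V(3)\ge3$,

$$J_3=\frac{V(3)}{290}\left(\frac{9}{5/2}-\frac82\right)<0.$$

The function $\min\{J_1,J_2,J_3\}$ is continuous on the compact cube of values $(c_t)$. It is therefore at most $-c$ for an absolute constant $c>0$, and

$$\liminf_{\delta\to0}\frac{\mathcal M(\chi,\delta)}\delta\ge1-(2-c)\,\varepsilon-O(\varepsilon^2).$$

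In contrast, (16) gives $\mathfrak b(\chi,\delta)/\delta\le1-2\varepsilon+O(\varepsilon^2)$ for all $\delta$. For small $\varepsilon$ the first bound is strictly larger, which proves Proposition 11. $\square$
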